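# A Short Correctness Proof for the Translation of Nested Datatypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hakak, Zohar, Reynolds, Barrett and Tinelli translate conjunctions of flat literals over nested datatypes, with uninterpreted index sorts, into the ordinary combination of datatypes, arrays and uninterpreted functions. They prove the translation correct under a stable infiniteness assumption. We give a short proof of their theorem. It uses only the weaker assumption that no array sort has a one-element datatype as its element sort. We also prove that the target theory is decidable without either assumption.

## 1. Introduction

A datatype may have a field that is an array of values of the same datatype. The ordinary combination of the two theories then allows a value to contain itself, through an entry of that array. The theory of *nested datatypes* of Hakak et al. [1] forbids this by requiring containment to be well-founded.

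The main theorem of [1] says that a certain translation into datatypes, arrays and uninterpreted functions preserves satisfiability and unsatisfiability. It assumes that the datatypes are stably infinite with respect to the sorts they share with the arrays. Its proof occupies most of a long appendix. This paper gives a short proof for the same signatures and the same translation.

We contribute: (i) a self-contained proof of the correctness theorem; (ii) a weakening of its assumption, so that only one-element datatypes are excluded as element sorts of arrays; (iii) a direct proof that the target theory is decidable, with no assumption on cardinalities.

**Informal overview:** The translation represents an array by a tree that records finitely many of its entries. The hard direction must turn these trees back into arrays by filling in the missing entries. Different trees must become different arrays, while the two sides of a store must agree away from the written index.

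In [1], the trees are grouped into classes, and each class is filled with its own default *element*. Elements are themselves nested values, so one must show that there are enough of them. That proof first rebuilds the given model, then shows that all element sorts are infinite by analyzing a graph of sorts, and then confines the construction to a finite set of subterms.

We give each class its own *index*. The missing entries are $1$ at that index and $0$ elsewhere, for two fixed elements $0\neq 1$. Index sorts are uninterpreted, so we can add as many indices as there are classes. All three preparatory steps disappear, and one recursion converts every tree of the given model.

**Related work:** The theory, the translation and the only earlier correctness proof we know are from [1]. Our soundness proof uses the same two maps as [1], defined more directly. Our completeness proof keeps their plan of building domains in stages and converting trees recursively, and adapts their grouping of trees.

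Separating arrays at fresh indices is a familiar idea for plain arrays [2]. In particular, we owe the device of marking each class of arrays at its own index to the model construction of Christ and Hoenicke [3]. Our contribution is to make it work inside the recursion over nested values.

The decidability proof combines the standard elimination of arrays [4] with Ackermann's elimination of function symbols [5]. That arrays can be combined with theories that are not stably infinite is known from [6].

**Outline:** Sections 2 and 3 fix the definitions. Section 4 recalls the translation and states the results, and Section 5 concludes. Appendices A, B and C prove soundness, completeness and decidability. No result of [1] is used in the proofs.

## 2. Preliminaries

### 2.1. Signatures and Structures

We work in many-sorted first-order logic with equality. Domains are nonempty, and those of different sorts are kept disjoint by taking copies when necessary. An *interpretation* is a structure with values for variables, and a *theory* is a class of structures. A *flat literal* is $x=f(x_1,\dots,x_m)$, or a possibly negated atom whose arguments are variables. A *flat cube* is a conjunction of flat literals.

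An *arrays signature* has three sorts $A,I,E$ and the symbols $\mathbf{select}:A\times I\to E$ and $\mathbf{store}:A\times I\times E\to A$. We abbreviate $\mathbf{select}(a,i)$ by $a[i]$. The theory of arrays is given by the axioms

$$\mathbf{store}(a,i,v)[i]=v,\qquad k\ne i\to\mathbf{store}(a,i,v)[k]=a[k],\qquad (\forall k.\ a[k]=b[k])\to a=b.$$

The last one is *extensionality*.

### 2.2. The SMT-LIB 2 Theory of Datatypes

We use the formalization of [7]. A *datatypes signature* is finite, and its sorts are divided into *element sorts* and *struct sorts*. Its symbols are constructors $c:\sigma_1\times\dots\times\sigma_m\to\sigma$, with $\sigma$ a struct sort, together with their selectors $\mathrm{sel}_{c,p}:\sigma\to\sigma_p$ and testers $\mathrm{is}_c$. Every struct sort must have a constructor term whose variables are all of element sorts.

In a *datatypes structure*, the element sorts have arbitrary domains, whose members are treated as atoms. Each struct sort consists of all finite constructor trees of that sort over these atoms. Constructors build trees, and $\mathrm{is}_c$ holds of the trees with root $c$. On those trees, $\mathrm{sel}_{c,p}$ returns the $p$-th child. Its values on other trees are arbitrary, and we call them *free*.

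### 2.3. Decidability and Combination

The *combination* of several theories consists of the structures whose reducts belong to the respective theories. A theory is *stably infinite* w.r.t. a set of sorts if each satisfiable quantifier-free formula has a model in which all these sorts are infinite. It is *decidable* if satisfiability of flat cubes is decidable. We use one external result, and only for decidability.

**Fact 1** ([8, 9]). *There is an algorithm that, given a datatypes signature and a quantifier-free formula over it, decides whether the formula is satisfiable in a datatypes structure.*

## 3. The Theory of Nested Datatypes

The following definitions are those of [1]. Let $\Sigma_j$, for $1\le j\le n$, be an arrays signature with sorts $A_j,I_j,E_j$. Let $\Sigma_{n+1}$ be a datatypes signature, with theory $T_{n+1}$. These signatures may share sorts, but no symbols other than equality. Let $\Sigma$ be their union. A sort of $\Sigma$ is a *base sort* if it is neither a struct sort nor one of the $A_j$.

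**Definition 1 (NDT signature).** Let $F_0$ be the set of base sorts. Obtain $F_{r+1}$ from $F_r$ by adding the result sort of every constructor whose argument sorts are in $F_r$, and every $A_j$ with $I_j,E_j\in F_r$. Then $\Sigma$ is an *NDT signature* if:

- the $A_j$ are pairwise distinct and are not struct sorts;
- every $I_j$ is a base sort;
- every sort belongs to some $F_r$. The least such $r$ is its *level*.

The sort $E_j$ may be a base sort, a struct sort or another array sort.

**Definition 2 (NDT relation and theory).** Let $\mathcal A$ belong to the combination of $T_{n+1}$ and the $n$ array theories. Write $\alpha\mathrel{\mathcal R_{\mathcal A}}\beta$ if $\alpha$ is a child of the tree $\beta$ or an entry $\beta[k]$ of the array $\beta$. We call $\mathcal A$ an *NDT structure* if $\mathcal R_{\mathcal A}$ is well-founded. These structures form the theory $\mathcal T^{NDT}_\Sigma$.

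**Example 3** ([1]). Take one array sort $A$ from $I$ to $E$, and constructors $\mathbf{emp}:E$ and $\mathbf c:I\times A\to E$. The cube
$$x=a[i]\ \wedge\ \mathrm{is}_{\mathbf c}(x)\ \wedge\ a=\mathrm{sel}_{\mathbf c,2}(x)$$
forces a cycle in $\mathcal R_{\mathcal A}$, so it is $\mathcal T^{NDT}_\Sigma$-unsatisfiable.

## 4. Decision Procedure for Nested Datatypes

Fix an NDT signature $\Sigma$ and a flat $\Sigma$-cube $\phi$. Sections 4.1–4.3 recall the translation of [1].

### 4.1. Translation of Signatures and Theories

Let $\mathbb I_j=\{i_{j,1},\dots,i_{j,m_j}\}$ be the set of variables that occur in $\phi$ as the index of a select or store on $A_j$. In [1], $\phi$ is first padded so that $m_j\ge1$. Our proofs apply with or without padding.

**Definition 4.** The signature $\Sigma^\phi$ has a sort $\sigma^*$ for every sort $\sigma$ of $\Sigma$, and two more sorts $A_j'$ and $A_j^\circ$ for every $j$. It is the union of the following parts.

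1. For every $j$, an arrays signature with array sort $A_j'$, index sort $I_j^*$ and element sort $E_j^*$.
2. A datatypes signature $\Sigma^\phi_{n+1}$. Its element sorts are the $A_j^\circ$ and the starred base sorts, and its struct sorts are the other starred sorts. It has a constructor $c^*:\sigma_1^*\times\dots\times\sigma_m^*\to\sigma^*$ for each constructor $c:\sigma_1\times\dots\times\sigma_m\to\sigma$ of $\Sigma_{n+1}$, and for every $j$ a constructor
$$c_j:A_j^\circ\times(E_j^*)^{m_j}\to A_j^*.$$
3. For every $j$, function symbols $f_j:A_j^*\to A_j'$ and $g_j:A_j'\to A_j^*$.

The theory $T^\phi_{\rm new}$ is the combination of the corresponding theories of arrays, datatypes and uninterpreted functions.

Part 2 is a datatypes signature: by induction on the level of $\sigma$, using $c^*$ or $c_j$, each $\sigma^*$ has a constructor term over the element sorts. For convenience we list all starred base sorts as element sorts, even those that no constructor uses. This does not affect $T^\phi_{\rm new}$.

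### 4.2. Translation of Formulas and Terms

Each variable $x$ of sort $\sigma$ has a copy $x^*$ of sort $\sigma^*$. Each variable $a$ of sort $A_j$ also has a copy $a'$ of sort $A_j'$, and auxiliary variables $u_{a,1},\dots,u_{a,m_j}$ of sort $E_j^*$. Literals are translated as follows.

| Literal $\ell$ | $\mathbf{tr}(\ell)$ |
|---|---|
| $x=y$, $\ x\ne y$ | $x^*=y^*$, $\ x^*\ne y^*$ |
| $x=c(y_1,\dots,y_m)$ | $x^*=c^*(y_1^*,\dots,y_m^*)$ |
| $x=\mathrm{sel}_{c,p}(y)$ | $x^*=\mathrm{sel}_{c^*,p}(y^*)$ |
| $\mathrm{is}_c(x)$, $\ \neg\mathrm{is}_c(x)$ | $\mathrm{is}_{c^*}(x^*)$, $\ \neg\mathrm{is}_{c^*}(x^*)$ |
| $x=a[i]$ | $x^*=a'[i^*]$ |
| $b=\mathbf{store}(a,i,v)$ | $b'=\mathbf{store}(a',i^*,v^*)$ |

### 4.3. Lemmas

For $a$ of sort $A_j$ and $i=i_{j,p}$, let
$$\mathbf L_0(a,i)=\{\,u_{a,p}=a'[i^*],\ \ u_{a,p}=\mathrm{sel}_{c_j,p+1}(a^*)\,\}.$$

**Definition 5.** The formula $\mathbf{trFormula}(\phi)$ is the conjunction of the translated literals of $\phi$ and the following lemmas.

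- $\mathbf L_1$: the set $\mathbf L_0(a,i)$, for each literal $x=a[i]$ of $\phi$.
- $\mathbf L_2$: the sets $\mathbf L_0(a,k)$ and $\mathbf L_0(b,k)$, for each literal $b=\mathbf{store}(a,i,v)$ of $\phi$ on $A_j$ and each $k\in\mathbb I_j$.
- $\mathbf L_3$: the literals $a'=f_j(a^*)$ and $a^*=g_j(a')$, for each variable $a$ of $\phi$ of sort $A_j$.

**Example 6.** For the cube of Example 3, the translated literals make $a^*$ a child of $x^*$. Together with $\mathbf L_1$, they also make $x^*$ a child of $a^*$. No finite trees satisfy both conditions.

### 4.4. Correctness

**Definition 7 (Unit sort).** A *unit sort* is a struct sort of $\Sigma_{n+1}$ that has exactly one element in every datatypes $\Sigma_{n+1}$-structure.

**Theorem 8.** *If $\phi$ is $\mathcal T^{NDT}_\Sigma$-satisfiable, then $\mathbf{trFormula}(\phi)$ is $T^\phi_{\rm new}$-satisfiable. The converse holds if none of $E_1,\dots,E_n$ is a unit sort.*

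The main theorem of [1] is a special case.

**Corollary 9.** *Let $T_{n+1}$ be stably infinite w.r.t. the sorts that $\Sigma_{n+1}$ shares with $\Sigma_1\cup\dots\cup\Sigma_n$. Then $\phi$ is $\mathcal T^{NDT}_\Sigma$-satisfiable exactly when $\mathbf{trFormula}(\phi)$ is $T^\phi_{\rm new}$-satisfiable. The forward implication does not need stable infiniteness.*

*Proof:* If $E_j$ is a struct sort, it is shared. Stable infiniteness, applied to $x=x$, gives a datatypes structure in which $E_j$ is infinite. So no $E_j$ is a unit sort, and Theorem 8 applies. ∎

The next theorem is proved in [1] under the assumption of Corollary 9.

**Theorem 10.** *The theory $T^\phi_{\rm new}$ is decidable, uniformly in $\Sigma$ and $\phi$.*

Hence $\mathcal T^{NDT}_\Sigma$ is decidable whenever no $E_j$ is a unit sort.

**Example 11.** Let $A$ be an array sort from $I$ to a struct sort $E$, and let $S$ have a single constructor $A\to S$. If the constructors of $E$ are two constants, stable infiniteness fails, but Theorem 8 still gives both directions.

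If $E$ has just one constant as its constructor, we obtain the counterexample of [1]. By extensionality, $S$ has one element, so $x\ne y$ is unsatisfiable for $x,y$ of sort $S$. Its translation is satisfied using two elements of $A^\circ$. The condition on unit sorts therefore cannot simply be dropped.

## 5. Conclusion

Two distinct elements in each $E_j$ suffice to turn a model of the translation into a model of the original cube. This removes the infiniteness analysis from the correctness proof, and extends the theorem to arrays over finite datatypes with at least two values. The argument enlarges the index domains, as Definition 1 permits. It does not cover index sorts of fixed finite size, which are also outside the theorem of [1].

## References

[1] T. Hakak, Y. Zohar, A. Reynolds, C. Barrett, C. Tinelli, Automated reasoning with nested datatypes, SMT 2026. arXiv:2606.30888.

[2] A. Stump, C. W. Barrett, D. L. Dill, J. Levitt, A decision procedure for an extensional theory of arrays, LICS 2001, pp. 29–37.

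[3] J. Christ, J. Hoenicke, Weakly equivalent arrays, FroCoS 2015. arXiv:1405.6939.

[4] D. Kapur, C. G. Zarba, A reduction approach to decision procedures, Technical report, University of New Mexico, 2005.

[5] W. Ackermann, Solvable Cases of the Decision Problem, North-Holland, 1954.

[6] S. Ranise, C. Ringeissen, C. G. Zarba, Combining data structures with nonstably infinite theories using many-sorted logic, FroCoS 2005.

[7] Y. Sheng, Y. Zohar, C. Ringeissen, J. Lange, P. Fontaine, C. Barrett, Politeness for the theory of algebraic datatypes, IJCAR 2020. arXiv:2004.04854.

[8] C. Barrett, I. Shikanian, C. Tinelli, An abstract decision procedure for a theory of inductive data types, Journal on Satisfiability, Boolean Modeling and Computation 3 (2007) 21–46.

[9] A. Reynolds, J. C. Blanchette, A decision procedure for (co)datatypes in SMT solvers, Journal of Automated Reasoning 58 (2017) 341–362.

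# Appendix

Appendices A and B prove the two directions of Theorem 8, and Appendix C proves Theorem 10. We begin with a lemma that handles, for both directions, every literal of $\phi$ other than the selects and stores.

Pair each sort and constructor of $\Sigma$, and each variable of $\phi$, with its starred copy. Let $\mathcal A$ be a $\mathcal T^{NDT}_\Sigma$-interpretation and $\mathcal B$ a $T^\phi_{\rm new}$-interpretation. An *embedding* of either one into the other is a family $h$ of injections between the domains of paired sorts that commutes with paired constructors and sends the value of each paired variable to the value of its partner.

**Lemma 12.** *Given an embedding in either direction, the free selector values of its target can be reset so that, for every literal $\ell$ of $\phi$ without select or store, $\mathcal A\models\ell$ iff $\mathcal B\models\mathbf{tr}(\ell)$.*

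*Proof:* We omit the stars. An element $t$ of a struct sort of $\Sigma$ has the form $c(t_1,\dots,t_m)$, and then $h(t)=c(h(t_1),\dots,h(t_m))$. So $t$ and $h(t)$ satisfy the same testers, and $\mathrm{sel}_{c,p}(h(t))=h(\mathrm{sel}_{c,p}(t))$.

For any other constructor $d$ of that sort, the value $\mathrm{sel}_{d,p}(h(t))$ is free. Set it to $h(\mathrm{sel}_{d,p}(t))$. No value is set twice, because $h$ is injective. Now $h$ is an injection that respects constructors, selectors and testers, so it preserves the truth value of $\ell$. ∎

Resetting free values does not affect membership in either theory.

## A. Soundness

**Roadmap.** Let $\mathcal A$ be a $\mathcal T^{NDT}_\Sigma$-interpretation satisfying $\phi$. We build a model $\mathcal B$ of the translation in which each array of $\mathcal A$ is represented both as a tree and as a function.

### A.1. Defining the Interpretation

For each base sort $\sigma$, give $\sigma^*$ the domain $\sigma^{\mathcal A}$. Give $A_j^\circ$ the domain $A_j^{\mathcal A}$. These choices determine the domains of the struct sorts. Let $A_j'$ consist of all functions from the domain of $I_j^*$ to that of $E_j^*$, with application and update as select and store. However we choose $f_j$, $g_j$ and the free selector values, this is a $T^\phi_{\rm new}$-structure.

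Define $\Gamma:\sigma^{\mathcal A}\to(\sigma^*)^{\mathcal B}$, for all $\sigma$ together, by recursion on the well-founded relation $\mathcal R_{\mathcal A}$. It is the identity on base sorts, and

$$
\begin{aligned}
\Gamma(c(t_1,\dots,t_m))&=c^*(\Gamma(t_1),\dots,\Gamma(t_m)),\\
\Gamma(\alpha)&=c_j\bigl(\alpha,\ \Gamma(\alpha[i_{j,1}^{\mathcal A}]),\dots,\Gamma(\alpha[i_{j,m_j}^{\mathcal A}])\bigr)\qquad\text{for }\alpha\in A_j^{\mathcal A}.
\end{aligned}
$$

It is injective on base sorts, and also on array sorts, since $\alpha$ is the first child of $\Gamma(\alpha)$. By induction on trees, it is then injective on struct sorts.

For $\alpha\in A_j^{\mathcal A}$, let $\Delta(\alpha)\in(A_j')^{\mathcal B}$ be the function $k\mapsto\Gamma(\alpha[k])$. By extensionality and the injectivity of $\Gamma$, the map $\Delta$ is injective. We may therefore set
$$f_j(\Gamma(\alpha))=\Delta(\alpha),\qquad g_j(\Delta(\alpha))=\Gamma(\alpha),$$
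and choose the remaining values of $f_j$ and $g_j$ arbitrarily. Finally, put
$$(x^*)^{\mathcal B}=\Gamma(x^{\mathcal A}),\qquad (a')^{\mathcal B}=\Delta(a^{\mathcal A}),\qquad u_{a,p}^{\mathcal B}=\Gamma(a^{\mathcal A}[i_{j,p}^{\mathcal A}]).$$
Then $\Gamma$ is an embedding. Choose the free selector values by Lemma 12.

### A.2. Satisfaction of the Translated Literals and the Lemmas

If $x=a[i]$ is in $\phi$, then $\Delta(a^{\mathcal A})$ maps $i^{\mathcal A}$ to $\Gamma(x^{\mathcal A})$. If $b=\mathbf{store}(a,i,v)$ is in $\phi$, then $\Delta(b^{\mathcal A})$ maps $i^{\mathcal A}$ to $\Gamma(v^{\mathcal A})$ and agrees with $\Delta(a^{\mathcal A})$ elsewhere. Since $(i^*)^{\mathcal B}=i^{\mathcal A}$, both translations hold. Lemma 12 covers the other literals.

Every $\mathbf L_0(a,i)$ holds, because both sides of both equations have the value $\Gamma(a^{\mathcal A}[i^{\mathcal A}])$. This gives $\mathbf L_1$ and $\mathbf L_2$. The choice of $f_j$ and $g_j$ gives $\mathbf L_3$. Hence $\mathcal B\models\mathbf{trFormula}(\phi)$. ∎

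## B. Completeness

**Roadmap.** We construct an NDT structure over arbitrary base domains (B.1). We then embed a given model of the translation into such a structure (B.2), and check the selects and stores (B.3).

### B.1. Defining the Domains

**Lemma 13.** *Given a nonempty set $X_\sigma$ for each base sort $\sigma$, there is an NDT structure $\mathcal A$ with these base domains such that, for every $j$:*

- *$A_j^{\mathcal A}$ is a set of functions $X_{I_j}\to E_j^{\mathcal A}$, with application and update as select and store;*
- *$A_j^{\mathcal A}$ contains every such function with finite image.*

*Proof:* For base sorts, put $D^r_\sigma=X_\sigma$ for all $r\ge0$. For struct sorts and array sorts, start from the empty set at $r=0$ and put, respectively,

$$
\begin{aligned}
D^{r+1}_\sigma&=\{c(t_1,\dots,t_m)\mid c:\sigma_1\times\dots\times\sigma_m\to\sigma\text{ a constructor},\ t_p\in D^r_{\sigma_p}\},\\
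D^{r+1}_{A_j}&=\{\text{functions on }X_{I_j}\text{ with all values in }D^r_{E_j}\}.
\end{aligned}
$$

By induction, these sets increase with $r$. Let $\sigma^{\mathcal A}=\bigcup_r D^r_\sigma$.

Any finitely many elements lie in a common stage. So the domains are closed under constructors and updates, and contain all functions with finite image. By induction on levels, using a constructor or a constant function, they are all nonempty.

The array axioms hold for functions. Each struct domain contains all constructor trees over the element domains, by closure, and nothing else, by induction on $r$. Interpret the selectors and testers accordingly, with arbitrary free values. Finally, a child of a tree or an entry of an array first appears at an earlier stage than the tree or array itself. Hence $\mathcal R_{\mathcal A}$ is well-founded. ∎

**Lemma 14.** *Suppose that no $E_j$ is a unit sort and that every $X_\sigma$ has at least two elements. Then every $E_j^{\mathcal A}$ has at least two elements.*

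*Proof:* We prove this for every sort $\sigma$ that is not a unit sort, by induction on its level. For base sorts it is assumed. If $\sigma=A_j$, then $E_j$ has lower level and is not a unit sort, so there are two constant arrays. A struct sort with two constructors has two elements, since all domains are nonempty.

Suppose that $\sigma$ has only one constructor. Its argument sorts have lower level. One of them is not a unit sort, since otherwise $\sigma$ would be one. Varying that argument gives two elements of $\sigma^{\mathcal A}$. ∎

### B.2. Defining the Interpretation of Variables

Assume that no $E_j$ is a unit sort, and let $\mathcal B$ be any $T^\phi_{\rm new}$-interpretation satisfying $\mathbf{trFormula}(\phi)$. Write $B_\sigma$ for $(\sigma^*)^{\mathcal B}$. In the rest of Appendix B, the symbols $x^*,a',f_j,g_j$ stand for their values in $\mathcal B$.

Let $N_j=\{i^*\mid i\in\mathbb I_j\}\subseteq B_{I_j}$. For a tree $t\in B_{A_j}$ and an index $k\in B_{I_j}$, put
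$$t\langle k\rangle=f_j(t)[k]\in B_{E_j}.$$
We use three notions.

- An index $k$ is *visible* in $t$ if $k\in N_j$ and $t\langle k\rangle$ is a child of $t$.
- The tree $t$ is *full* if $g_j(f_j(t))=t$ and every $k\in N_j$ is visible in $t$.
- For $s,t\in B_{A_j}$, we write $s\sim t$ if $s=t$, or if both are full and $s\langle k\rangle=t\langle k\rangle$ for all $k\in B_{I_j}\setminus N_j$.

The relation $\sim$ is an equivalence. For each of its classes in $B_{A_j}$, create a new element of sort $I_j$, called its *marker*. Let $\kappa(t)$ be the marker of the class of $t$.

For each base sort $\sigma$, let $X_\sigma$ consist of $B_\sigma$, the markers of sort $\sigma$, and one more new element, so that $|X_\sigma|\ge2$. Let $\mathcal A$ be the structure given by Lemma 13. By Lemma 14, we can fix distinct elements $0_j,1_j\in E_j^{\mathcal A}$.

Define $\Psi:B_\sigma\to\sigma^{\mathcal A}$, for all $\sigma$ together, by recursion on the height of trees. On base sorts it is the inclusion. On struct sorts of $\Sigma$,
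$$\Psi(c^*(t_1,\dots,t_m))=c(\Psi(t_1),\dots,\Psi(t_m)).$$
For $t\in B_{A_j}$, it is the function on $X_{I_j}$ given by

$$
\Psi(t)(k)=
\begin{cases}
\Psi(t\langle k\rangle)&\text{if }k\text{ is visible in }t,\\
1_j&\text{if }k=\kappa(t),\\
0_j&\text{otherwise.}
\end{cases}
\tag{1}
$$

The cases are disjoint, because markers are new. Every recursive call is on a child of $t$. The function in (1) has finite image, so it belongs to $A_j^{\mathcal A}$.

**Lemma 15.** *$\Psi$ is injective on every $B_\sigma$.*

*Proof:* Let $s,t\in B_\sigma$ with $\Psi(s)=\Psi(t)$. We show $s=t$ by induction on the height of $s$. For a base sort this is immediate. For a struct sort of $\Sigma$, the two roots agree, and the children agree by induction.

Let $\sigma=A_j$. By (1), $\kappa(t)$ is the only marker at which $\Psi(t)$ takes the value $1_j$, and likewise for $s$. So $\kappa(s)=\kappa(t)$, that is, $s\sim t$. Either $s=t$, or both trees are full and $s\langle k\rangle=t\langle k\rangle$ outside $N_j$.

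In the second case, each $k\in N_j$ is visible in both trees, so (1) gives $\Psi(s\langle k\rangle)=\Psi(t\langle k\rangle)$. As $s\langle k\rangle$ is a child of $s$, induction gives $s\langle k\rangle=t\langle k\rangle$. By extensionality, $f_j(s)=f_j(t)$. Therefore $s=g_j(f_j(s))=g_j(f_j(t))=t$. ∎

Put $x^{\mathcal A}=\Psi(x^*)$ for each variable $x$ of $\phi$. Then $\Psi$ is an embedding. Reset the free selector values of $\mathcal A$ by Lemma 12.

### B.3. Satisfaction of the Original Formula

By Lemma 12, only the selects and stores remain. Let $a$ be a variable of $\phi$ of sort $A_j$. By $\mathbf L_3$,
$$a^*\langle k\rangle=a'[k]\ \text{ for all }k\in B_{I_j},\qquad g_j(f_j(a^*))=a^*.\tag{2}$$
The root of $a^*$ is $c_j$, the only constructor of its sort. So whenever $\mathbf L_0(a,i)$ holds, $i^*$ is visible in $a^*$. Note also that $i^{\mathcal A}=i^*$, since $I_j$ is a base sort.

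**Select.** Let $x=a[i]$ be in $\phi$. By $\mathbf L_1$, the index $i^*$ is visible in $a^*$. By (1), (2) and the translated literal,
$$a^{\mathcal A}(i^{\mathcal A})=\Psi(a^*\langle i^*\rangle)=\Psi(a'[i^*])=\Psi(x^*)=x^{\mathcal A}.$$

**Store.** Let $b=\mathbf{store}(a,i,v)$ be in $\phi$. By $\mathbf L_2$ and (2), both $a^*$ and $b^*$ are full. By (2) and the translated literal,
$$b^*\langle i^*\rangle=v^*,\qquad b^*\langle k\rangle=a^*\langle k\rangle\ \text{ for all }k\in B_{I_j}\setminus\{i^*\}.$$
Since $i^*\in N_j$, it follows that $a^*\sim b^*$. The two trees thus have the same marker, and by (1), $\Psi(a^*)$ and $\Psi(b^*)$ agree outside $N_j$.

On $N_j$, the first case of (1) applies to both trees. Hence they also agree on $N_j\setminus\{i^*\}$, and $\Psi(b^*)(i^*)=\Psi(v^*)$. This says that $b^{\mathcal A}=\mathbf{store}(a^{\mathcal A},i^{\mathcal A},v^{\mathcal A})$.

Thus $\mathcal A\models\phi$, which completes the proof of Theorem 8. ∎

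## C. Decidability

*Proof of Theorem 10:* Let $\theta$ be a flat $\Sigma^\phi$-cube. We compute a quantifier-free $\Sigma^\phi_{n+1}$-formula $\hat\theta$ that has a datatypes model exactly when $\theta$ is $T^\phi_{\rm new}$-satisfiable. Fact 1 then applies.

Only the sorts $A_j'$ lie outside $\Sigma^\phi_{n+1}$. For each $j$, let $a,b$ range over the variables of $\theta$ of sort $A_j'$. Let $K_j$ consist of the variables of $\theta$ of sort $I_j^*$ and a new variable $k_{a,b}$ of that sort for each pair $a,b$. For each $a$ and each $k\in K_j$, take a new variable $z_{a,k}$ of sort $E_j^*$. Write $a\approx b$ for $\bigwedge_{k\in K_j}z_{a,k}=z_{b,k}$.

The formula $\hat\theta$ is the conjunction of the $\Sigma^\phi_{n+1}$-literals of $\theta$ and, for every $j$, the following formulas.

| For each | Conjunct |
|---|---|
| $a$, and $k,l\in K_j$ | $k=l\to z_{a,k}=z_{a,l}$ |
| literal $a=b$ | $a\approx b$ |
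| literal $a\ne b$ | $\neg(a\approx b)$ |
| literal $x=a[i]$ | $x=z_{a,i}$ |
| literal $b=\mathbf{store}(a,i,v)$ | $z_{b,i}=v\wedge\bigwedge_{k\in K_j}(k=i\vee z_{b,k}=z_{a,k})$ |
| pair of literals $a=f_j(x)$, $b=f_j(y)$ | $x=y\to a\approx b$ |
| pair of literals $x=g_j(a)$, $y=g_j(b)$ | $a\approx b\to x=y$ |

Given a model of $\theta$, let $k_{a,b}$ be an index at which $a$ and $b$ differ, or any index if they are equal. Give $z_{a,k}$ the value of $a[k]$. Then $a\approx b$ holds exactly when $a=b$, and every conjunct of $\hat\theta$ is true.

Conversely, take a datatypes model of $\hat\theta$. Interpret $A_j'$ as the set of all functions from the domain of $I_j^*$ to that of $E_j^*$, and fix an element $e_j$ of the latter. Let $a$ map the value of each $k\in K_j$ to the value of $z_{a,k}$, and every other index to $e_j$. The first row makes this well defined. Again $a\approx b$ holds exactly when $a=b$. The next four rows therefore give the array literals of $\theta$. By the last two rows, the literals involving $f_j$ and $g_j$ describe partial functions. Extending these arbitrarily yields a $T^\phi_{\rm new}$-model of $\theta$. ∎
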